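# Type, Cotype and the Sum Rule for Subdifferentials of Lipschitz Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

Thibault's sum rule for lattice-valued functions assumes that a directional subderivative is continuous at some point. We ask whether this assumption can be dropped from the rule $0\in\partial f(\bar x)+\partial g(\bar x)$, for Lipschitz mappings whose sum attains a least value at $\bar x$. It can if the domain has type 2 and the range is a Banach lattice of cotype 2. If both spaces are infinite-dimensional and the range has finite cotype, it cannot when the domain fails some type $p<2$ or the range fails some cotype $q>2$. For mappings between infinite-dimensional spaces $L_p$ and $L_q$, the rule therefore holds exactly when $q=\infty$ or $q\le2\le p<\infty$.

## INTRODUCTION

For real-valued locally Lipschitz functions, Clarke's inclusion

$$\partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x)\tag{S}$$

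needs no qualification [3]. Rockafellar [18] obtained it for non-Lipschitz functions under additional hypotheses, which were later weakened by Jourani and Thibault [4]. Vanderwerff and Zhu [21] showed that in infinite dimension lower semicontinuity does not even ensure the strong fuzzy sum rule.

Thibault [20] carried Rockafellar's theorem over to functions with values in an order complete vector lattice $F$, where subgradients are continuous linear operators. His Proposition 3.9 requires two tangential conditions, (T₁) and (T₂), and the continuity of one subderivative at a point where the other is finite. Strictly compactly lipschitzian mappings satisfy both tangential conditions [20, Proposition 3.10], so for them only the continuity assumption is in question.

Later theories with operator subgradients, such as those of Papageorgiou [15] and Reiland [17], control the difference quotients through the order of $F$. The sum rules of Mordukhovich and Nguyen [14] concern a different subdifferential, built from coderivatives, and also carry qualification conditions. We know of no earlier result which decides what remains of (S) for mappings that are Lipschitz only in norm, even when $F=\ell_2$.

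The consequence of (S) used in optimization is the *Fermat rule*

$$(f+g)(x)\ge(f+g)(\bar x)\ \text{ for all }x\text{ near }\bar x\quad\Longrightarrow\quad0\in\partial f(\bar x)+\partial g(\bar x).\tag{F}$$

It asks for a common subgradient of $f$ and $-g$ where one graph touches the other, and so it is related to the scalar sandwich theorems of [2, 6]. We show that its validity for Lipschitz mappings from a Banach space $E$ into a Banach lattice $F$ depends on the type of $E$ and the cotype of $F$.

Section 1 contains the definitions and the known results that we use. In Section 2 we prove (F), for any finite number of Lipschitz summands and with a bound on the subgradients, when $E$ has type 2 and $F$ has cotype 2. These are the hypotheses of Maurey's extension theorem [10], and our last step follows the duality method used for that theorem.

Sections 3 and 4 contain the main construction, which shows that neither exponent can be moved. Suppose that $E$ and $F$ are infinite-dimensional, that $F$ has finite cotype, and that $E$ fails some type $p<2$ or $F$ fails some cotype $q>2$. Then (F) fails for two Lipschitz mappings which are strictly compactly lipschitzian everywhere. In particular it fails from $\ell_2$ into $\ell_q$ for $2<q<\infty$, although every operator defined on a subspace of $\ell_2$ extends. The construction uses an idea from robust statistics: a trimmed mean has Gaussian deviations in situations where the ordinary mean does not (see [9]). It also gives, up to a logarithm, the best bound on the subgradients for mappings from $\ell_p^d$ into $\ell_q$, where $p\le2$ and $q<\infty$.

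In Section 5 we show that, even between Hilbert spaces, the positive result extends neither to the whole inclusion (S) nor to minimization on a subspace.

## 1. SUBDIFFERENTIALS OF LIPSCHITZ MAPPINGS

Throughout, $E$ is a real Banach space and $F$ is an order complete Banach lattice. On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard Gaussian density. For $f:E\to F$ and $t>0$ we put

$$\Delta f(t,x;v)=t^{-1}[f(x+tv)-f(x)].$$

**1.1. DEFINITION** (Thibault [20]). Let $T(f;\bar x)$ be the Clarke tangent cone to $\operatorname{epi}f=\{(x,y):y\ge f(x)\}$ at $(\bar x,f(\bar x))$. Thus $(v,l)\in T(f;\bar x)$ means that, for all sequences $(x_n,y_n)\to(\bar x,f(\bar x))$ in $\operatorname{epi}f$ and $t_n\downarrow0$, there are $(v_n,l_n)\to(v,l)$ with $(x_n,y_n)+t_n(v_n,l_n)\in\operatorname{epi}f$. This set is a convex cone. One defines

$$f^\uparrow(\bar x;v)=\inf\{l:(v,l)\in T(f;\bar x)\},$$

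$$\partial f(\bar x)=\{A\in L(E,F):Av\le l\text{ for all }(v,l)\in T(f;\bar x)\}.$$

**1.2. LEMMA.** *If $f$ is Lipschitz near $\bar x$, then $(v,l)\in T(f;\bar x)$ if and only if*

$$\lim_{t\downarrow0,\ x\to\bar x}\|(\Delta f(t,x;v)-l)^+\|=0.$$

*Proof.* Let $L$ be a Lipschitz constant. If $(v,l)\in T(f;\bar x)$, apply the definition with $y_n=f(x_n)$. Then $\Delta f(t_n,x_n;v_n)\le l_n$, so

$$\|(\Delta f(t_n,x_n;v)-l)^+\|\le L\|v_n-v\|+\|l_n-l\|\to0.$$

For the converse, take any sequence $v_n\to v$ and put $l_n=l+(\Delta f(t_n,x_n;v_n)-l)^+$. ∎

*Remarks.* (1) The cone $T(f;\bar x)$ contains

$$T_\infty(f)=\{(v,l):\Delta f(t,x;v)\le l\text{ for all }x\in E,\ t>0\}.$$

(2) Since the sequence $v_n\to v$ was arbitrary in the converse, $T(f;\bar x)$ equals the cone $Q(f;\bar x)$ of [20]. Thus Lipschitz mappings satisfy (T₂). If $F=L_\infty$, the lemma also gives $|f^\uparrow(\bar x;v)|\le L\|v\|\mathbf 1$. In that case [20, Proposition 3.9] applies, and (S) holds for all Lipschitz mappings.

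(3) Let $f_m:E\to F$ vanish at $0$, take values in a finite-dimensional subspace with unit ball $B_m$, and be $L_m$-Lipschitz, where $\sum L_m<\infty$. Then $f=\sum f_m$ satisfies $\Delta f(t,x;v)\in\|v\|K$ for the compact set $K=\sum L_mB_m$. Hence $f$ is Lipschitz, and it is strictly compactly lipschitzian at every point in the sense of [20, Definition 2.3]. All our Lipschitz counterexamples have this form.

The next definition is a norm version of the lower subdifferential of Penot [16].

**1.3. DEFINITION.** For $f$ Lipschitz near $\bar x$, let $\partial^-f(\bar x)$ be the set of $A\in L(E,F)$ such that

$$\lim_{t\downarrow0}\|(Av-\Delta f(t,\bar x;v))^+\|=0\qquad\text{for every }v\in E.$$

Lemma 1.2 gives $\partial^-f(\bar x)\subset\partial f(\bar x)$. The set $\partial^-f(\bar x)$ contains $0$ if $f\ge f(\bar x)$ near $\bar x$, and it contains the Gâteaux derivative when there is one. For convex $f$ it equals $\partial f(\bar x)$, by [20, Proposition 2.7].

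We refer to [8] for type and cotype. The space $E$ has *type 2 with constant $\tau$* if

$$\int\Big\|\sum_j\xi_jx_j\Big\|^2\gamma(\xi)\,d\xi\le\tau^2\sum_j\|x_j\|^2$$

for all finite families in $E$. A Banach lattice has cotype 2 if and only if it is *2-concave* with some constant $\kappa$, that is,

$$\Big(\sum_j\|y_j\|^2\Big)^{1/2}\le\kappa\Big\|\Big(\sum_j|y_j|^2\Big)^{1/2}\Big\|,\qquad\text{where }\Big(\sum_j|y_j|^2\Big)^{1/2}=\sup_{|\xi|\le1}\sum_j\xi_jy_j.$$

A lattice has a *lower $r$-estimate* if $(\sum\|y_j\|^r)^{1/r}\le K\|\sum y_j\|$ for some $K$ and all finite disjoint families. Upper estimates are defined by the reverse comparison. Put

$$p_E=\sup\{p\le2:E\text{ has type }p\},\qquad q_F=\inf\{r\ge1:F\text{ has a lower }r\text{-estimate}\}.$$

We shall use the following known results.

**(K1)** If $F$ has finite cotype, then $q_F<\infty$ and $F$ has cotype $r$ for every $r>\max(q_F,2)$. Its norm is order continuous, and there is a positive contractive projection of $F^{**}$ onto $F$. For $1<r<\infty$, $F$ has a lower $r$-estimate if and only if $F^*$ has an upper estimate with the conjugate exponent [8, Sections 1.c and 1.f]. Disjoint positive order continuous functionals have disjoint carriers [13, Section 1.4].

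**(K2)** (Maurey and Pisier [11].) An infinite-dimensional Banach space $E$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_{p_E}^d$ for all $d$ and all $\varepsilon>0$.

**(K3)** (Krivine [5]; see Schep [19].) In an infinite-dimensional Banach lattice, let $a$ be either the supremum of the exponents of the upper estimates or the infimum of those of the lower estimates. For all $N$ and $\varepsilon>0$, the lattice contains $N$ disjoint positive vectors which are $(1+\varepsilon)$-equivalent to the basis of $\ell_a^N$.

**(K4)** (See [12].) Let $Z$ be a function of $s$ independent variables which changes by at most $c$ when one variable is changed. Then $\mathbb P(Z-\mathbb EZ\ge u)\le\exp(-2u^2/(sc^2))$ for $u>0$.

## 2. FINITE SUMS UNDER TYPE 2 AND COTYPE 2

In this section $E$ has type 2 with constant $\tau$, and $F$ is 2-concave with constant $\kappa$. We denote by $P:F^{**}\to F$ the projection given by (K1).

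Let $f_1,\dots,f_m$ be Lipschitz near $0$ with constants $L_1,\dots,L_m$. Assume that $f_i(0)=0$ and that $0\in\partial^-(f_1+\dots+f_m)(0)$. After composing with the radial retraction onto a small ball, we may suppose that each $f_i$ is continuous on $E$ and satisfies $\|f_i(x)\|\le L_i\|x\|$ everywhere. Put

$$f_{i,t}(x)=t^{-1}f_i(tx),\qquad L=\sum_iL_i,\qquad M=5\tau\kappa L.$$

Consider the convex cone

$$C=\Big\{\Big(v_1+v,\dots,v_m+v;\ \sum_il_i\Big):v\in E,\ (v_i,l_i)\in T(f_i;0)\Big\}\subset E^m\times F.$$

**2.1. LEMMA.** *For $(z_1,\dots,z_m;l)\in C$ and every $x\in E$,*

$$\lim_{t\downarrow0}\Big\|\Big(l+\sum_if_{i,t}(x-z_i)\Big)^-\Big\|=0.$$

*Proof.* With $z_i=v_i+v$ and $l=\sum l_i$ as above, we have

$$l+\sum_if_{i,t}(x-z_i)=\sum_if_{i,t}(x-v)+\sum_i\big[l_i-\Delta f_i(t,t(x-z_i);v_i)\big].$$

The negative part of the first sum on the right tends to zero by Definition 1.3. That of each bracket tends to zero by Lemma 1.2. ∎

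Since $x$ is arbitrary in this lemma, we can average over it.

**2.2. LEMMA.** *Let $x_1,\dots,x_n\in E$ and let $X$ be their span. There are linear mappings $S_1,\dots,S_m:X\to F$ such that*

$$\sum_iS_iz_i\le l\quad\text{for all }(z_1,\dots,z_m;l)\in C\cap(X^m\times F),$$

$$\sum_{i,j}\|S_ix_j\|^2\le M^2\sum_j\|x_j\|^2.$$

*Proof.* Let $U:\mathbb R^n\to X$ send the $j$th unit vector to $x_j$, and put

$$b_t=5\sum_i\int|f_{i,t}(U\xi)|\,\gamma(\xi)\,d\xi\in F_+.$$

Then $\|b_t\|\le5\tau L(\sum\|x_j\|^2)^{1/2}$. Let $b^{**}$ be a weak\* cluster point of $b_t$ in $F^{**}$ as $t\downarrow0$. The element $b=Pb^{**}$ is positive and satisfies the same norm bound.

For $a=(a_1,\dots,a_m)\in(\mathbb R^n)^m$, write $|a|^2=\sum|a_i|^2$ and $Ua=(Ua_1,\dots,Ua_m)$. We claim that

$$(Ua;l)\in C\quad\Longrightarrow\quad l\ge-|a|\,b.\tag{1}$$

Since $C$ is a cone, it suffices to prove that $l\ge-b$ when $|a|\le1$. Put $w(\xi)=\min_i\gamma(\xi-a_i)$. Jensen's inequality gives

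$$\theta:=\int w\ \ge\int\exp\Big(-\tfrac12-\Big(\sum_i\langle\xi,a_i\rangle^2\Big)^{1/2}\Big)\gamma(\xi)\,d\xi\ \ge e^{-3/2}>\tfrac15.$$

By Lemma 2.1 and dominated convergence, there are $r_t\to0$ in $F$ such that

$$\theta l+\sum_i\int f_{i,t}(U(\xi-a_i))\,w(\xi)\,d\xi\ge-r_t.$$

Because $w\le\gamma(\cdot-a_i)$ for each $i$, the sum of the integrals is at most $b_t/5\le\theta b_t$. Hence $l+b_t\ge-r_t/\theta$. It follows that $l+b^{**}\ge0$, and applying $P$ proves (1).

Now define

$$\sigma(a)=\inf\{l+|a-a'|\,b:(Ua';l)\in C\}.$$

By (1) this infimum exists and lies between $-|a|b$ and $|a|b$. The mapping $\sigma$ is sublinear. By the Hahn–Banach–Kantorovich theorem it has a linear minorant $B$. Thus $Ba\le|a|b$ for all $a$, and $Ba\le l$ whenever $(Ua;l)\in C$.

Since $0\in C$, we have $Ba=0$ whenever $Ua=0$. So $Ba=\sum_iS_iUa_i$ for linear mappings $S_i:X\to F$, and these have the first required property. Moreover,

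$$\Big(\sum_{i,j}|S_ix_j|^2\Big)^{1/2}=\sup_{|a|\le1}Ba\le b,$$

and 2-concavity gives the second. ∎

**2.3. THEOREM.** *Let $E$ have type 2 with constant $\tau$, and let $F$ be 2-concave with constant $\kappa$. If $f_1,\dots,f_m:E\to F$ are Lipschitz near $\bar x$ with constants $L_1,\dots,L_m$, then*

$$\partial^-(f_1+\dots+f_m)(\bar x)\subset\partial f_1(\bar x)+\dots+\partial f_m(\bar x).$$

*If $0\in\partial^-(f_1+\dots+f_m)(\bar x)$, there are $A_i\in\partial f_i(\bar x)$ such that*

$$\sum_iA_i=0,\qquad\max_i\|A_i\|\le5\tau\kappa\sum_iL_i.$$

*In particular* (F) *holds for all Lipschitz mappings from $E$ into $F$.*

*Proof.* The first assertion follows from the second by subtracting a continuous linear mapping from $f_1$. For the second we may use the normalizations made above.

Give the algebraic tensor product $E\otimes F^*$ its projective norm, and give $Z=(E\otimes F^*)^m$ the sum norm. Then $Z^*=L(E,F^{**})^m$ with the maximum norm. Let $D\subset Z\times\mathbb R$ be the convex cone generated by the elements

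$$(z_1\otimes y^*,\dots,z_m\otimes y^*;\ \langle y^*,l\rangle),\qquad(z_1,\dots,z_m;l)\in C,\quad y^*\in F^*_+.$$

We claim that $\lambda\ge-M\|u\|$ for every $(u;\lambda)\in D$. Write

$$u_i=\sum_kz_i^k\otimes y_k^*,\qquad\lambda=\sum_k\langle y_k^*,l^k\rangle,$$

with $(z_1^k,\dots,z_m^k;l^k)\in C$ and $y_k^*\ge0$. Take arbitrary representations $u_i=\sum_{j\in J_i}x_j\otimes\eta_j^*$. We may assume that the finite sets $J_i$ are disjoint and that $\|x_j\|=\|\eta_j^*\|$.

Apply Lemma 2.2 to the family consisting of all the $x_j$ and all the $\varepsilon z_i^k$, where $\varepsilon>0$. Both representations of $u_i$ lie in $X\otimes F^*$, so

$$\begin{aligned}\lambda&\ge\sum_{i,k}\langle y_k^*,S_iz_i^k\rangle=\sum_i\sum_{j\in J_i}\langle\eta_j^*,S_ix_j\rangle\\&\ge-M\Big(\sum_j\|x_j\|^2\Big)^{1/2}\Big(\sum_j\|x_j\|^2+\varepsilon^2\sum_{i,k}\|z_i^k\|^2\Big)^{1/2}.\end{aligned}$$

Letting $\varepsilon\to0$ and taking the infimum over the representations proves the claim.

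The function $u\mapsto\inf\{\lambda+M\|u-u'\|:(u';\lambda)\in D\}$ is therefore finite and sublinear on $Z$. A linear minorant of it is given by operators $\tilde A_i\in L(E,F^{**})$ of norm at most $M$ which satisfy $\sum\tilde A_iz_i\le l$ on $C$. The operators $A_i=P\tilde A_i$ have the same two properties.

In the definition of $C$, take all $(v_i,l_i)=(0,0)$ and let $v$ vary. This gives $\sum A_i=0$. Then take $v=0$ and only one nonzero pair $(v_i,l_i)$. This gives $A_i\in\partial f_i(0)$. ∎

## 3. A LOWER BOUND IN FINITE DIMENSION

Let $1\le p\le2$. In this section $X$ is a normed space containing vectors $e_1,\dots,e_d$ such that the mapping $Va=\sum a_je_j$ satisfies

$$\tfrac18\|a\|_p\le\|Va\|\le\|a\|_p\qquad(a\in\mathbb R^d).\tag{2}$$

Their span $X_0$ need not be well complemented. In place of a projection we use the Steiner point selection (see [1, Chapter 2]).

**3.1. LEMMA.** *There is a positively homogeneous mapping $\pi:X\to\mathbb R^d$ such that*

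$$\pi(x+Va)=\pi(x)+a,\qquad\|\pi(x)\|_p\le24\|x\|,\qquad|\pi(x)-\pi(x')|\le72\sqrt d\,\|x-x'\|.$$

*Proof.* Let $\delta(x)=\operatorname{dist}(x,X_0)$ and $K(x)=\{a:\|x-Va\|\le2\delta(x)\}$. These sets are nonempty, compact and convex. They depend positively homogeneously on $x$, and $K(x+Va)=K(x)+a$. Every $a\in K(x)$ satisfies $\|a\|_p\le24\|x\|$.

Let $\varepsilon=\|x-x'\|>0$, $\delta'=\delta(x')$ and $a\in K(x)$. Then $\|x'-Va\|\le2\delta'+3\varepsilon$. Choose $a'$ with $\|x'-Va'\|=\delta'$, and put $\lambda=3\varepsilon/(\delta'+3\varepsilon)$. By convexity, $a''=(1-\lambda)a+\lambda a'$ lies in $K(x')$. Also

$$\|V(a-a'')\|\le\lambda(3\delta'+3\varepsilon)\le9\varepsilon.$$

Since $|\cdot|\le\|\cdot\|_p$, the mapping $K$ is $72$-Lipschitz for the Euclidean Hausdorff distance.

Let $h_x$ be the support function of $K(x)$, and put

$$\pi(x)=\int\nabla h_x(\xi)\,\gamma(\xi)\,d\xi=\int\xi\,h_x(\xi)\,\gamma(\xi)\,d\xi.$$

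The first expression shows that $\pi(x)\in K(x)$ and gives the algebraic properties. The second gives the Lipschitz bound, because $\int|\langle\xi,u\rangle|\,|\xi|\,\gamma(\xi)\,d\xi\le\sqrt d$ when $|u|=1$. ∎

Suppose now that $d=ns$, where $s$ is a multiple of $4$, and label the vectors as $e_{ij}$ with $i\le s$ and $j\le n$. Give

$$\Omega=(\{-1,1\}\times\{1,\dots,n\})^s$$

the uniform probability. For $\omega=(\varepsilon_i,j_i)_{i\le s}\in\Omega$ put

$$z_\omega=\frac1s\sum_{i=1}^s\varepsilon_ie_{ij_i}.$$

We construct functions which have slope one along $z_\omega$, although at any given point almost all of them are small.

**3.2. LEMMA.** *Let $0<\theta\le s/32$ and $\eta=600\,d^{-1/p}\sqrt{s\theta}$. There are positively homogeneous, $72d^{3/2}$-Lipschitz functions $k_\omega:X\to\mathbb R$ such that, for all $x\in X$ and $\lambda\in\mathbb R$,*

$$k_\omega(x+\lambda z_\omega)=k_\omega(x)+\lambda,\qquad\mathbb P\{\omega:|k_\omega(x)|>\eta\|x\|\}\le3e^{-\theta}.$$

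*Proof.* For $y\in\mathbb R^s$ with increasing rearrangement $(y_{(i)})$, consider the trimmed mean

$$\mu(y)=\frac2s\sum_{s/4<i\le3s/4}y_{(i)}.$$

It is odd and positively homogeneous, and $\mu(y+\lambda\mathbf 1)=\mu(y)+\lambda$. Rearrangement is a contraction for the $\ell_\infty$ and $\ell_1$ norms. Hence $\mu$ is $1$-Lipschitz for the first norm and $(2/s)$-Lipschitz for the second. Put

$$k_\omega(x)=s\,\mu\big((\varepsilon_i\pi(x)_{ij_i})_{i\le s}\big).$$

Lemma 3.1 gives all the assertions except the probability estimate.

Fix $x$ and let $a=\pi(x)$. We may assume that $a\ne0$. The variables $y_i=\varepsilon_ia_{ij_i}$ are independent and symmetric. With $R=8d^{-1/p}\|a\|_p$ we have

$$\sum_i\mathbb P(|y_i|>R)\le\frac{\|a\|_1}{nR}\le\frac s8.$$

By (K4), outside an event of probability at most $e^{-s/32}\le e^{-\theta}$, at most $s/4$ of the $|y_i|$ exceed $R$. In that case $\mu(y)=\mu(y')$, where $y_i'$ is $y_i$ truncated to $[-R,R]$.

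The variable $\mu(y')$ has mean zero by symmetry. Changing one $y_i$ changes it by at most $4R/s$. A second application of (K4) gives

$$\mathbb P\big(|\mu(y')|>R\sqrt{8\theta/s}\big)\le2e^{-\theta}.$$

Finally $R\le192\,d^{-1/p}\|x\|$, so $sR\sqrt{8\theta/s}\le\eta\|x\|$. ∎

Next we choose the vectors of $F$ which will carry these functions.

**3.3. LEMMA.** *Let $F$ be infinite-dimensional and of finite cotype. Put $q=q_F$ and $r=q+1$. There is a constant $C_F$ with the following property. For every finite set $\Omega$ of cardinality $N\ge1$ and every $\beta\in\,]0,1[$, there are pairwise disjoint $u_\omega\in F_+$ and functionals $y_\omega^*\in F_+^*$ such that*

(a) *$\|\sum_\omega u_\omega\|\le1$, $\ \sum_\omega\langle y_\omega^*,u_\omega\rangle\ge\frac14$, and $\langle y_\omega^*,u_{\omega'}\rangle=0$ for $\omega\ne\omega'$;*

(b) *$\|\sum_{\omega\in D}y_\omega^*\|\le2(|D|/N)^{1-1/q}$ for every nonempty $D\subset\Omega$;*

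(c) *$\|\sum_{\omega\in D}u_\omega\|\le C_F\beta^{1/r}$ whenever $|D|\le\beta N$.*

*Proof.* Suppose first that $q=1$. By (K3) there are disjoint positive $u_\omega$ with $\|\sum u_\omega\|=1$ and $\|u_\omega\|\le2/N$. Take a positive norming functional for $\sum u_\omega$, and let $y_\omega^*$ be its composition with the projection onto the band generated by $u_\omega$. All three properties hold with $C_F=2$.

Suppose that $q>1$. By (K1), and (K3) applied to $F^*$, there are disjoint positive $y_\omega^*$ which satisfy (b) and $\|\sum y_\omega^*\|\ge1$. Choose $u\ge0$ with $\|u\|\le1$ and $\sum\langle y_\omega^*,u\rangle\ge\frac12$. Let $u_\omega$ be the component of $u$ in the carrier of $y_\omega^*$. The carriers are disjoint, so (a) holds with $\frac12$ in place of $\frac14$.

Take a maximal family $D_1,\dots,D_h$ of pairwise disjoint sets which violate (c), and let $D_0$ be their union. If $K$ is the constant of the lower $r$-estimate, then $hC_F^r\beta\le K^r$. Hence $|D_0|\le(K/C_F)^rN$, and (b) gives

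$$\sum_{\omega\in D_0}\langle y_\omega^*,u_\omega\rangle\le2(K/C_F)^{r(1-1/q)}.$$

Fix $C_F$ so that the right side is at most $\frac14$, and replace $u_\omega$ by $0$ for $\omega\in D_0$. Then (a) holds, and (c) follows from maximality. ∎

We give $X\times\mathbb R^2$ the norm $\|x\|+|y|$.

**3.4. PROPOSITION.** *Let $F,q,r$ be as in Lemma 3.3. Suppose that* (2) *holds with $d=ns$, where $s$ is a multiple of $4$ and $s\ge96r\log d$. There are positively homogeneous $1$-Lipschitz mappings $f,g:X\times\mathbb R^2\to F$, with values in a finite-dimensional subspace and with $f+g\ge0$, which have the following property.*

*Let $A:X_0\times\mathbb R^2\to F$ be linear, and suppose that for $v\in X_0\times\mathbb R^2$*

$$(v,l)\in T_\infty(f)\Rightarrow Av\le l,\qquad(v,l)\in T_\infty(g)\Rightarrow-Av\le l.\tag{3}$$

*Then, with a constant $c_F>0$ depending only on $F$,*

$$\max_{i,j}\|A(e_{ij},0)\|\ge H(n,s):=c_F\,\frac{n^{1/p-1/q}\,s^{1/p-1/2}}{\sqrt{\log(ns)}}.$$

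*Proof.* Apply Lemma 3.2 with $\theta=3r\log d$, and Lemma 3.3 with the same set $\Omega$ and $\beta=8e^{-\theta}$. Note that $\beta<1$ and $N=(2n)^s\ge e^\theta$.

*Construction.* Assign distinct integers $c_\omega$ to the elements of $\Omega$, and put

$$\rho_\omega(y)=\varepsilon\,(2|y_2-c_\omega y_1|-y_1),\qquad w_\omega=\varepsilon^{-1}(1,c_\omega).\tag{4}$$

Here $\varepsilon>0$ is so small that every $\rho_\omega$ is $\eta$-Lipschitz. The sets $\{\rho_\omega<0\}$ are pairwise disjoint, and $\rho_\omega(y+\lambda w_\omega)=\rho_\omega(y)-\lambda$. Define

$$h_\omega(x,y)=\eta\|x\|+\rho_\omega(y),$$

$$f_\omega(x,y)=\max\{k_\omega(x),h_\omega(x,y)\},\qquad g_\omega(x,y)=\max\{-k_\omega(x),h_\omega(x,y)\}.$$

Put $f=\sum f_\omega u_\omega$ and $g=\sum g_\omega u_\omega$. These mappings are positively homogeneous, and $f+g\ge0$. We shall normalize them at the end.

*The Lipschitz constant.* We have $f_\omega=g_\omega=h_\omega$ at $(x,y)$ unless $|k_\omega(x)|>\eta\|x\|$ or $\rho_\omega(y)<0$. This excludes at most $3e^{-\theta}N+1$ indices. Given two points $\zeta,\zeta'$, let $D$ be the set of indices excluded at either of them. Then $|D|\le\beta N$ and

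$$|f(\zeta)-f(\zeta')|\le\|\zeta-\zeta'\|\Big(\eta\sum_{\omega\in\Omega}u_\omega+72d^{3/2}\sum_{\omega\in D}u_\omega\Big).$$

The same inequality holds for $g$. We have $\beta^{1/r}\le8d^{-3}$ and $\eta\ge600/d$. By (a) and (c), both mappings are therefore $(1+C_F)\eta$-Lipschitz.

*The lower bound.* Let $A$ satisfy (3). Fix $\omega$ and put

$$v=(-z_\omega,(1+\eta)w_\omega),\qquad v'=(0,(1+\eta)w_\omega).$$

Along $v$, the difference quotients of $k_\omega$ equal $-1$. Those of $h_\omega$ are at most $-1$, since $\|z_\omega\|\le1$. So those of $f_\omega$ are at most $-1$. In the same way, the difference quotients of $g_\omega$ along $v'$ are at most $0$. All the other coefficients are Lipschitz. Hence, for a large multiple $u'$ of $\sum_{\omega'\ne\omega}u_{\omega'}$,

$$(v,-u_\omega+u')\in T_\infty(f),\qquad(v',u')\in T_\infty(g).$$

Adding the two inequalities given by (3), we get $A(z_\omega,0)\ge u_\omega-2u'$. Thus

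$$\langle y_\omega^*,A(z_\omega,0)\rangle\ge\langle y_\omega^*,u_\omega\rangle.$$

Each set $D_{ij}=\{\omega:j_i=j\}$ has $N/n$ elements. Summing over $\omega$ and using (a) and (b), we obtain

$$\frac14\le\frac1s\sum_{i,j}\Big\langle\sum_{\omega\in D_{ij}}y_\omega^*,\ |A(e_{ij},0)|\Big\rangle\le2n^{1/q}\max_{i,j}\|A(e_{ij},0)\|.$$

It remains to divide $f$ and $g$ by $(1+C_F)\eta$, where $\eta=600(ns)^{-1/p}\sqrt{3rs\log(ns)}$. ∎

Let $\Gamma(E,F)$ be the infimum of the numbers $\Gamma$ with the following property: whenever $f,g:E\to F$ are $1$-Lipschitz and $f+g\ge(f+g)(0)$, some $A\in\partial f(0)\cap(-\partial g(0))$ has $\|A\|\le\Gamma$.

**3.5. COROLLARY.** *Let $1\le p\le2$, $1\le q<\infty$ and $\alpha=1/p-1/\max(q,2)$. There are $c,C>0$, depending only on $q$, such that for all sufficiently large $d$*

$$c\,\frac{d^\alpha}{\log d}\le\Gamma(\ell_p^d,\ell_q)\le C\,d^\alpha.$$

*Proof.* If $ns\le d-2$, compose the mappings of Proposition 3.4 with the coordinate projection $\ell_p^d\to\ell_p^{ns}\times\mathbb R^2$, which has norm at most $2$. Remark 1 after Lemma 1.2 gives $\Gamma\ge H(n,s)/2$. For $q\le2$, take $n=1$ and $s=4\lfloor(d-2)/4\rfloor$. For $q>2$, take $s=4\lceil24r\log d\rceil$ and $n=\lfloor(d-2)/s\rfloor$. This proves the lower bound.

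The type 2 constant of $\ell_p^d$ is at most $d^{1/p-1/2}$. For $q\le2$ the upper bound thus follows from Theorem 2.3, with $\kappa=1$.

Let $q>2$. The proof of Theorem 2.3 uses 2-concavity only to obtain $P$, which is now the identity, and to estimate the vectors $S_ix_j$. For two summands these vectors lie in a subspace of $\ell_q$ of dimension at most $2d$. By Lewis's theorem [7], such a subspace is $(2d)^{1/2-1/q}$-isomorphic to a Hilbert space. By Khintchine's inequality, its finite families satisfy the 2-concavity inequality with $\kappa=\sqrt q\,(2d)^{1/2-1/q}$. The proof of Theorem 2.3 then applies with this constant. ∎

## 4. FAILURE OF THE FERMAT RULE

We now place the examples of Section 3 on mutually independent subspaces of $E$.

**4.1. THEOREM.** *Let $E$ be an infinite-dimensional Banach space, and let $F$ be an infinite-dimensional Banach lattice of finite cotype. Assume that $E$ fails type $p$ for some $p<2$, or that $F$ fails cotype $q$ for some $q>2$. Then there are positively homogeneous Lipschitz mappings $f,g:E\to F$, strictly compactly lipschitzian at every point, such that*

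$$f+g\ge0=(f+g)(0)\qquad\text{and}\qquad0\notin\partial f(0)+\partial g(0).$$

*Proof.* Put $p=p_E$ and $q=q_F$. By the hypothesis and (K1), either $p<2$ or $p=2<q$. In the first case $H(1,s)\to\infty$ as $s\to\infty$, and in the second $H(s,s)\to\infty$. So for every $m\ge1$ we can choose $n_m,s_m$, admissible in Proposition 3.4, with $H(n_m,s_m)\ge m2^m$. Put $d_m=n_ms_m$.

We construct by induction finite-dimensional normed spaces $X^m$, finite-dimensional subspaces $E_m\subset E$, vectors $e_1^m,\dots,e_{d_m}^m$ in the unit ball of $E_m$, and operators

$$\Pi_m=(J_m,K_m):E\to X^m\times\mathbb R^2,\qquad\|\Pi_m\|\le2,$$

with these properties:

(i) the vectors $J_me_j^m$ satisfy (2), and $K_me_j^m=0$;

(ii) $\Pi_m$ maps $E_m$ bijectively onto $X_0^m\times\mathbb R^2$, where $X_0^m=\operatorname{span}_jJ_me_j^m$;

(iii) $\Pi_m$ vanishes on $E_k$ for $k\ne m$.

Suppose that the first $m-1$ steps are done, and let $G=E_1+\dots+E_{m-1}$. Choose finitely many functionals $\psi$ of norm at most one such that $\|u\|\le2\max_\psi|\psi(u)|$ on $G$. Let $W$ be the intersection of their kernels with those of $\Pi_1,\dots,\Pi_{m-1}$. Then $W$ has finite codimension, and $\|w\|\le3\|w+u\|$ for all $w\in W$ and $u\in G$.

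Since $p_W=p$, (K2) gives vectors $e_j^m\in W$ with

$$\tfrac12\|a\|_p\le\Big\|\sum_ja_je_j^m\Big\|\le\|a\|_p.$$

Let $Z$ be their span. Every $z\in Z$ satisfies $\operatorname{dist}(z,G)\ge\|z\|/3$. By the Hahn–Banach theorem and compactness, there is a finite set $\Phi$ of functionals of norm at most one which vanish on $G$ and satisfy $\max_{\varphi\in\Phi}|\varphi(z)|\ge\|z\|/4$ on $Z$. Put $X^m=\ell_\infty(\Phi)$ and $J_mx=(\varphi(x))_{\varphi\in\Phi}$.

Choose a two-dimensional subspace $Y\subset W\cap\ker J_m$. Then $Y\cap(G+Z)=\{0\}$, because $J_m$ vanishes on $G$ and is injective on $Z$, while $W\cap G=\{0\}$. So there is an operator $K_m:E\to\mathbb R^2$ of norm at most one which vanishes on $G+Z$ and maps $Y$ onto $\mathbb R^2$. Putting $E_m=Z+Y$ completes the induction.

Let $f_m,g_m$ be given by Proposition 3.4 for $X^m$, and define

$$f=\sum_m2^{-m}f_m\circ\Pi_m,\qquad g=\sum_m2^{-m}g_m\circ\Pi_m.$$

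These mappings are positively homogeneous and $f+g\ge0$. They have the stated Lipschitz properties by Remark 3 after Lemma 1.2.

Suppose that $A\in\partial f(0)$ and $-A\in\partial g(0)$. If $v\in E_m$ and $(\Pi_mv,l)\in T_\infty(f_m)$, then (iii) shows that $(v,2^{-m}l)\in T_\infty(f)$. Hence $2^mAv\le l$. The same reasoning applies to $g$ and $-A$. Therefore $2^mA\circ(\Pi_m|_{E_m})^{-1}$ satisfies (3), and

$$2^m\|A\|\ge2^m\max_j\|Ae_j^m\|\ge m2^m.$$

This cannot hold for every $m$. ∎

**4.2. COROLLARY.** *Let $1\le p,q\le\infty$, and let $L_p$ and $L_q$ be infinite-dimensional Lebesgue spaces over $\sigma$-finite measures. The following assertions are equivalent:*

(i) (F) *holds for all Lipschitz mappings from $L_p$ into $L_q$;*

(ii) (F) *holds for all such mappings which are also strictly compactly lipschitzian at every point;*

(iii) *$q=\infty$, or $q\le2\le p<\infty$.*

*Proof.* For $q=\infty$, assertion (i) follows from Remark 2 after Lemma 1.2. For $q\le2\le p<\infty$ it follows from Theorem 2.3. Clearly (i) implies (ii).

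If (iii) fails, then $q<\infty$, and $p<2$ or $p=\infty$ or $q>2$. In the first two cases $L_p$ fails some type less than $2$. In the third, $L_q$ fails some cotype greater than $2$. Theorem 4.1 shows that (ii) fails. ∎

*Remarks.* (1) By [20, Proposition 3.10], both mappings of Theorem 4.1 satisfy (T₁) and (T₂). They thus satisfy every hypothesis of [20, Proposition 3.9] except the continuity of a subderivative.

(2) For infinite-dimensional $E$ and $F$, with $F$ of finite cotype, Theorems 2.3 and 4.1 leave one case undecided. It is the case where $E$ has every type less than $2$ and $F$ has every cotype greater than $2$, but at least one of the two endpoints is not attained.

## 5. GENERAL SUBGRADIENTS AND COMPOSITION

Theorem 2.3 has two further restrictions: its left side is $\partial^-$, and every summand is Lipschitz. We show that neither can be omitted, even for Hilbert spaces.

**5.1. PROPOSITION.** *Let $F$ be an infinite-dimensional Banach lattice of finite cotype. There are Lipschitz mappings $f,g:\mathbb R^2\to F$, strictly compactly lipschitzian at every point, such that*

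$$0\in\partial(f+g)(0)\qquad\text{and}\qquad0\notin\partial f(0)+\partial g(0).$$

*Proof.* The lattice $F$ contains an infinite disjoint sequence and has a lower estimate. So we can choose disjoint positive vectors $u_i$ and a partition of $\mathbb N$ into finite sets $I_m$ such that $\|u_i\|=2^{-m}$ for $i\in I_m$, while $U_m=\sum_{i\in I_m}u_i$ has norm at least $m$.

Choose pairwise disjoint open sets $O_i\subset\mathbb R$, each having $0$ in its closure. Choose $\varepsilon_m\in\,]0,1]$ with $\sum\varepsilon_m\|U_m\|<\infty$. Put

$$\varphi_i(y)=\int_0^y\mathbf 1_{O_i},\qquad\psi_m=\sum_{i\in I_m}\varphi_iu_i,$$

$$f(x,y)=\sum_m\big[\psi_m(y-\varepsilon_mx)+\varepsilon_mxU_m\big],\qquad g(x,y)=-\sum_m\psi_m(y).$$

Each $\psi_m$ is $2^{-m}$-Lipschitz, so Remark 3 after Lemma 1.2 applies.

Let $(v,l)\in T(f+g;0)$. The coefficient of $u_i$ in $f+g$ vanishes near every point of $\{0\}\times O_i$. By Lemma 1.2, $l^-$ is disjoint from $u_i$. Since $f+g$ takes values in the band generated by the $u_i$, the same lemma shows that $l^-$ lies in that band. Hence $l\ge0$, and so $0\in\partial(f+g)(0)$.

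Suppose that $A\in\partial f(0)$ and $-A\in\partial g(0)$. Since $g$ does not depend on $x$, we have $A(1,0)=0$. Put $v_m=(-1/\varepsilon_m,-1)$. For $i\in I_k$, the difference quotients along $v_m$ of the coefficient of $u_i$ in $f$ are convex combinations of $-1$ and $-\varepsilon_k/\varepsilon_m$. They are negative, and they equal $-1$ when $k=m$. Thus $(v_m,-U_m)\in T_\infty(f)$, and $A(0,1)\ge U_m$ for every $m$. This is impossible, since $\|U_m\|\ge m$. ∎

**5.2. PROPOSITION.** *There are a separable Hilbert space $E$, a two-dimensional subspace $Y\subset E$, and a Lipschitz mapping $f:E\to\ell_2$, strictly compactly lipschitzian at every point, such that $f\ge0=f(0)$ on $Y$ but no element of $\partial f(0)$ vanishes on $Y$.*

*Proof.* Let $E$ be the Hilbert sum of a sequence of copies of $\mathbb R^4$ and of $Y=\mathbb R^2$. Write its elements as $(x,y)$, with $x=(x_m)$.

For small $\delta>0$, the unit sphere of $\mathbb R^4$ contains at least $c\delta^{-3}$ disjoint caps of angular radius $\delta$, where $c>0$ is an absolute constant. Choose $\delta_m\in\,]0,1[$, a partition of $\mathbb N$ into finite sets $I_m$ with $|I_m|\delta_m^2\ge16^m$, and centres $a_i$, $i\in I_m$, of disjoint caps of radius $\delta_m$. For $i\in I_m$ put

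$$k_i(x)=2^{-m}\big(\delta_m\langle x_m,a_i\rangle-|x_m-\langle x_m,a_i\rangle a_i|\big).$$

This function is $2^{1-m}$-Lipschitz. At each point, at most one of the $k_i$ with $i\in I_m$ is positive.

Define $\rho_i$ and $w_i$ as in (4), with $c_i=i$ and with $\varepsilon=\varepsilon_i$ so small that $\rho_i$ is $2^{-i}$-Lipschitz. Let $f$ have the coordinates

$$f_i(x,y)=\max\{k_i(x),\ k_i(x)^++\rho_i(y)\}.$$

At each point, $f_i=\rho_i$ for all but two indices in $I_m$. So the block $(f_i)_{i\in I_m}$ has Lipschitz constant at most $2^{3-m}+\sum_{i\in I_m}2^{-i}$, and Remark 3 after Lemma 1.2 applies. Clearly $f(0,y)\ge0$.

Let $i\in I_m$. Regard $a_i$ as a vector in the $m$th copy of $\mathbb R^4$, and put $v=(-a_i,w_i)$. Along $v$, the difference quotients of $f_i$ are at most $-2^{-m}\delta_m$. Those of $f_j$ are bounded for $j\in I_m$, and are at most $2^{-j}|w_i|$ for $j\notin I_m$. Hence $(v,l)\in T_\infty(f)$ for some $l\in\ell_2$ with $l_i=-2^{-m}\delta_m$.

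If $A\in\partial f(0)$ vanishes on $Y$, it follows that $(Aa_i)_i\ge2^{-m}\delta_m$ for every $i\in I_m$. The restriction of $A$ to the $m$th copy of $\mathbb R^4$ then has Hilbert–Schmidt norm at least $2^{-m}\delta_m|I_m|^{1/2}\ge2^m$. But this norm is at most $2\|A\|$, which gives a contradiction for large $m$. ∎

*Remark.* Let $g$ be $0$ on $Y$ and $+\infty$ elsewhere. Then $\partial g(0)$ consists of the operators which vanish on $Y$, so (F) fails for $f$ and $g$. Also, if $\iota:Y\to E$ is the inclusion, then $0\in\partial^-(f\circ\iota)(0)$ and $0\notin\partial f(0)\circ\iota$. The continuity assumption in the composition rule [20, Proposition 4.4] therefore cannot be dropped, even at a minimum and for a linear inner mapping between Hilbert spaces.
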